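# Optimal Principal Component Analysis for High Dimensional Time Series with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the leading principal component of a Gaussian vector autoregression (VAR) can be estimated when the dimension $d$ is much larger than the length $T$ and the transition matrix is unknown and unstructured. We give the exact recovery threshold and the exact optimal limiting angle for the principal component scores. One polynomial time estimator attains both. It filters the $T\times T$ Gram matrix, and so exploits the dynamics without learning them. Above the threshold, which can be smaller than the i.i.d. threshold by an arbitrary factor, sparse PCA is solvable in polynomial time at the i.i.d. minimax rate. For a class of weakly damped dynamics, $O(s\log d)$ observations suffice to find an $s$-sparse spike of constant strength in polynomial time, whereas independent data are believed to require about $s^2$.

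## 1 Introduction

Let $X_1,\dots,X_T\in\mathbb R^d$ be observations of the centered stationary process

$$X_{t+1}=AX_t+Z_t,\qquad Z_t\overset{\text{i.i.d.}}{\sim}N_d(0,\Psi).\tag{1.1}$$

Let $\Sigma=\mathrm{Var}(X_t)$ have leading eigenvalue $\lambda$ and leading eigenvector $u$. We wish to estimate the vector of scores $x=(u^\top X_t)_{t\le T}$ and, when it is $s$-sparse, the vector $u$ itself.

Wang, Han and Liu (2013) proposed to regard $A$ as a nuisance and to run sparse PCA as though the observations were independent. Their error bound deteriorates as $\|A\|\to1$. Later analyses also treat dependence as a cost to be bounded (Wang, Lu and Liu, 2014; Fujimori et al., 2021). When $d\gg T$ the entries of $A$ cannot be learned, so ignoring them may seem unavoidable. We ask what the best procedure can do.

For independent data with $\Sigma=I+(\lambda-1)uu^\top$, PCA becomes informative at $\lambda\approx\sqrt{d/T}$ (Baik et al., 2005; Paul, 2007). A sparse $u$ is estimable far below this level (Vu and Lei, 2012). However, planted clique reductions and low-degree calculations indicate that efficient methods need roughly $\lambda^2T\gtrsim\min(s^2,d)$ (Berthet and Rigollet, 2013; Brennan and Bresler, 2019; Ding et al., 2019). For correlated noise and $d\asymp T$, Zhang and Mondelli (2024) find the information-theoretic limits when the noise covariance is a known Kronecker product. They pose unknown covariances as an open problem. In (1.1) the covariance is neither known nor of product form.

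In this paper we show that, for $d\gg T$, the problem is governed by two scalar functions. Let $h$ be the spectral density of $u^\top X_t/\sqrt\lambda$, and let $F$ be the spectral density matrix of the part of $X_t$ orthogonal to $u$. Without prior information on $u$, the scores can be estimated with nontrivial accuracy exactly when the largest eigenvalue of the kernel

$$\lambda^2T\,\frac{h(\omega)h(\omega')}{\operatorname{tr}\{F(\omega)F(\omega')\}}\tag{1.2}$$

has a limit greater than one. We find the optimal limiting angle and attain it adaptively. We then show that unknown dynamics can remove the computational barrier of sparse PCA.

The mechanism is that the Fourier transform of the Gram matrix resembles a spiked Wigner matrix with a variance profile. That model, with a known block profile and independent noise, is well understood (Behne and Reeves, 2022; Pak et al., 2023; Mergny et al., 2024; Bandeira et al., 2024). Our fixed point equation and the form of our optimal filter are continuum versions of the ones in that literature. Its lower bounds do not transfer directly: even for i.i.d. data, the Gram matrix is close to Gaussian in total variation only when $d\gg T^3$ (Bubeck et al., 2016). We obtain the lower bound for $d\gg T$ by integrating by parts along the level sets of the Gram matrix.

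Section 2 gives the background and Section 3 the estimators. Section 4 states and proves the results. Section 5 works out examples.

## 2 Background

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\int$ denotes the average over $\omega\in[0,2\pi)$. Positive constants $c,C$ may change from line to line. The symbols $O_*$ and $o_*$ denote bounds that hold in $L^p$ for every fixed $p<\infty$. We put $\ell=s\log(ed/s)$.

Let $\mathbf X$ be the $T\times d$ data matrix, $P=I-uu^\top$, $x=\mathbf Xu$ and $N=\mathbf XP$. The Gram matrix is

$$G=\mathbf X\mathbf X^\top=xx^\top+NN^\top .$$

### 2.1 Vector Autoregressive Time Series

The autocovariance $\Gamma(a)=\mathbb EX_{t+a}X_t^\top$ equals $A^a\Sigma$ for $a\ge0$. The spectral density is

$$f(\omega)=\sum_a\Gamma(a)e^{-ia\omega}=(I-e^{-i\omega}A)^{-1}\Psi(I-e^{i\omega}A^\top)^{-1}.$$

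Put $h=u^\top fu/\lambda$ and $F=PfP$. We consider sequences of models, with $T\to\infty$, that satisfy the following conditions for fixed $\rho<1$ and $c_0>0$.

- **(A1)** $\|A\|\le\rho$, $\lambda_2(\Sigma)\le1$ and $\Psi\succeq c_0I$.
- **(A2)** $d/T\to\infty$ and $\log d\le T^{1/4}$.
- **(A3)** $\lambda\sqrt{T/d}\to\mu\in(0,\infty)$ and, uniformly in the frequencies,
$$\lambda\sqrt{T/d}\;h(\omega)\to\eta(\omega),\qquad d^{-1}\operatorname{tr}\{F(\omega)F(\omega')\}\to k(\omega,\omega').$$

We do not require $A$ to be sparse or normal, to commute with $\Psi$, or to have $u$ as an eigenvector.

Under (A1), both $\|P\Gamma(a)P\|$ and $|u^\top\Gamma(a)u|/\lambda$ are at most $\rho^{|a|}$. Also $h(\omega)=\|w\|^2-\|Aw\|^2$ for $w=(I-e^{-i\omega}A)^{-1}u$. With $\kappa=(1+\rho)/(1-\rho)$, we obtain

$$f\succeq(c_0/4)I,\qquad\|F\|\le\kappa,\qquad\kappa^{-1}\le h\le\kappa.\tag{2.1}$$

The Fourier coefficients of the functions in (A3) decay geometrically. Hence (A3) holds along a subsequence whenever $\lambda\asymp\sqrt{d/T}$, and $\eta$ and $k$ are smooth and strictly positive. The function $\eta$ is even, $\int\eta=\mu$, and $k(\omega,\omega')=k(\omega',\omega)=k(-\omega,-\omega')$. Therefore

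$$\frac1{k(\omega,\omega')}=\sum_{a,b}\sigma_{ab}e^{i(a\omega-b\omega')},\qquad\sigma_{ab}=\sigma_{ba}\in\mathbb R,\qquad\sum_{a,b}|\sigma_{ab}|<\infty.$$

### 2.2 A Fixed Point Equation

Define $\mathcal K\varphi(\omega)=\int\varphi(\omega')/k(\omega,\omega')$. For positive continuous $\varphi$, let $\Lambda(\varphi)$ be the spectral radius of $\varphi\mathcal K$. By Jentzsch's theorem it is a simple eigenvalue with a positive eigenfunction. Put $\Lambda=\Lambda(\eta^2)$, which is the limiting largest eigenvalue of (1.2).

Let $p$ be the largest nonnegative solution of the first equation below, and define $\vartheta$ by the second:

$$p=\frac{\eta^2\mathcal Kp}{1+\eta\mathcal Kp},\qquad\vartheta=\frac1\mu\int p.\tag{2.2}$$

The right side of the first equation is increasing in $p$ and smaller than $\eta$. Iteration from $\eta$ thus decreases to $p$, which is even and continuous. If $\Lambda>1$, a small multiple of the positive eigenfunction of $\eta^2\mathcal K$ is a subsolution, so $p>0$. Conversely, $p\ne0$ gives $p<\eta^2\mathcal Kp$ everywhere, so $\Lambda>1$. Hence $\vartheta>0$ if and only if $\Lambda>1$.

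The function $z=\eta-p=\eta/(1+\eta\mathcal Kp)$ satisfies

$$\frac1z+\mathcal Kz=\frac1\eta+\mathcal K\eta,\qquad p=z\eta\,\mathcal Kp,\qquad\Lambda(z\eta)=\min(\Lambda,1).\tag{2.3}$$

In particular, $\Lambda(z^2)<1$ whenever $\Lambda\ne1$.

## 3 Filtered PCA for VAR Time Series

Set $L=\lceil T^{1/3}\rceil$, $T_1=T-2L$ and $q=\lceil(\log T)^{1/3}\rceil$. The estimator $\widehat v$ of the direction of $x$ is built in three steps.

1. For $t,t'\le T_1$, let $\widetilde G_{tt'}=G_{tt'}\mathbf 1\{|t-t'|>L\}/\sqrt{dT}$.
2. Consider all symmetric arrays $(\nu_{ab})_{|a|,|b|\le q}$ and all vectors $(\gamma_a)_{0\le a\le q}$ with entries in $q^{-3}\mathbb Z\cap[-q,q]$. Put $\gamma_a=0$ for $a>q$. For each pair, form
$$Q_{tt'}=\sum_{a,b}\nu_{ab}\widetilde G_{t+a,t'+b}-\gamma_{|t-t'|},\qquad q<t,t'\le T_1-q.\tag{3.1}$$
A unit eigenvector for the largest eigenvalue of $Q$, padded with zeros, is a *candidate* $v\in\mathbb R^{T_1}$.
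3. Let $G_0$ be the block of $G$ formed by its last $L$ rows and first $T_1$ columns. Let $v^{\rm rev}$ be $v$ in reversed order. Return the candidate that maximizes $\|G_0v\|^2-\|G_0v^{\rm rev}\|^2$, padded to length $T$.

There are $\exp\{O(q^2\log q)\}=T^{o(1)}$ candidates, so the running time is polynomial. No model parameter is used.

To estimate a sparse $u$, let $\mathcal H$ keep the $s$ entries of largest magnitude of a vector and then normalize it. Given $v\in\mathbb R^T$, run the truncated power method of Yuan and Zhang (2013):

$$w_0=\mathcal H(\mathbf X^\top v),\qquad w_{j+1}=\mathcal H(\mathbf X^\top\mathbf Xw_j),\qquad\widehat u(v)=w_{1+\lceil\log T\rceil}.\tag{3.2}$$

For weakly damped dynamics we use a single filter. Let $\check v$ be a leading unit eigenvector of the differenced matrix $(G_{t+1,t'+1}-G_{tt'})_{t,t'<T}$, with a zero prepended.

## 4 Theoretical Properties

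### 4.1 Main Results

**Theorem 4.1.** *Assume (A1)–(A3).*

*(i) $\cos^2\angle(\widehat v,x)\to\vartheta$ in probability.*

*(ii) Every estimator $v$ that depends on the data only through $G$ satisfies $\cos^2\angle(v,x)\le\vartheta+o_P(1)$, even if it is designed with knowledge of $A$ and $\Psi$.*

*(iii) For an arbitrary estimator $v(\mathbf X)$, there are orthogonal matrices $O$ such that the bound in (ii) holds under the parameters $(OAO^\top,O\Psi O^\top)$.*

Thus $\vartheta$ is the exact minimax accuracy even when the whole model is known up to a rotation. The estimator $\widehat v$ attains it without that knowledge.

**Theorem 4.2.** *Assume (A1)–(A3), $\Lambda>1$, $\|u\|_0\le s$ and $\ell=o(\lambda T)$. With probability tending to one,*
$$|\sin\angle(\widehat u(\widehat v),u)|\le C\sqrt{\frac{s\log(ed/s)}{\lambda T}}.\tag{4.1}$$

**Remark 4.3.** The rate (4.1) is minimax for independent data (Vu and Lei, 2012). Theorem 4.2 attains it in polynomial time for $s$ up to nearly $\sqrt{dT}$. Section 5 gives models with $\Lambda>1$ and $\mu$ arbitrarily small. For $\mu<1$ and $s\gg\sqrt d$, independent data with the same $\Sigma$ lie in the conjectured hard regime. Theorem 4.1(ii) does not restrict methods that use sparsity, and we claim no computational lower bound for $\Lambda\le1$.

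The last result is nonasymptotic and allows $\|A\|\to1$. In place of (A1)–(A3) it needs weak dependence only along sparse directions.

- **(L)** The $T\times T$ covariance matrices of $x/\sqrt\lambda$ and of $Nw$, for every $2s$-sparse unit vector $w$, have norm at most $\kappa$.

Condition (A1) implies (L). Let $\psi_1\ge\dots\ge\psi_d$ be the eigenvalues of $\Sigma^{-1}\Psi$, put $\psi_{d+1}=0$, and define

$$r=\min_{0\le j\le d}\,(j+d\psi_{j+1}).$$

Then $r\le\min(\operatorname{rank}\Psi,\,d\psi_1)$, and $r=d$ for independent data.

**Theorem 4.4.** *Let (1.1) be stationary with $\Sigma=I+(\lambda-1)uu^\top$ and $\|u\|_0\le s$, and assume (L). There are $c,C$, depending only on $\kappa$, such that if*
$$T\ge C,\qquad\lambda\ge C(1+\sqrt{r/T}),\qquad\lambda T\ge C\ell,$$
*then $\widehat u(\check v)$ satisfies the bound (4.1) with probability at least $1-Ce^{-\ell}-Ce^{-cT}$.*

**Remark 4.5.** The spectral threshold $\sqrt{d/T}$ is replaced by $\sqrt{r/T}$. When $r\lesssim T$ and $\lambda$ is a large constant, $T\asymp s\log d$ observations suffice in polynomial time.

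### 4.2 Technical Proofs

We assume (A1)–(A3) through the proof of Theorem 4.1.

We use the following bound repeatedly. Let $Y$ be a centered Gaussian matrix with $n$ rows, at most $d$ columns, and a covariance operator of bounded norm. If $M$ is deterministic with bounded norm, then

$$\mathbb P\Big(\|YMY^\top-\mathbb EYMY^\top\|>C\big(\sqrt{d(n+t)}+n+t\big)\Big)\le Ce^{-t}.\tag{4.2}$$

This follows by applying the Hanson–Wright inequality to $(Y^\top a)^\top M(Y^\top b)$ for $a,b$ in a net of the unit sphere.

**Lemma 4.6.** *Let $n=T+L$. Consider the stationary Gaussian process on $\mathbb Z/n\mathbb Z$ with autocovariance $\sum_j\Gamma(a+jn)$. The law of its first $T$ values is within $o(1)$, in total variation, of the law of the data. Also, the first $T_1$ and the last $L$ observations are within $o(1)$ of being independent.*

*Proof.* All covariance matrices involved are at least $(c_0/4)I$. In each comparison they differ by $O(T\sqrt d\,\lambda\rho^L)=o(1)$ in Frobenius norm. The Gaussian relative entropy formula and Pinsker's inequality give the claims. □

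In Lemmas 4.7–4.10, the symbols $x,N,G$ refer to all $n$ values of this circular process. We write the rows of $N$ in an orthonormal basis of $u^\perp$.

Let $\omega_j=2\pi j/n$, let $\Phi$ be the unitary Fourier matrix, and put $\widehat H=\Phi H\Phi^*$. Write $[\varphi]=\Phi^*\operatorname{diag}(\varphi(\omega_j))\Phi$. Then $S=[e^{i\omega}]$ is the cyclic shift and $x\sim N(0,\lambda[h])$. The filter

$$\mathcal MH=\sum_{a,b}\sigma_{ab}S^aHS^{-b}$$

divides $\widehat H_{jl}$ by $k(\omega_j,\omega_l)$. Both $\mathcal M$ and $\mathcal M^{-1}$ preserve real symmetric matrices and are bounded in the operator and Frobenius norms.

Gaussian regression on $x$, one frequency at a time, gives $N=\mathcal Bx+Y$ with $\mathcal B$ linear and $Y$ independent of $x$. The covariance operator $\mathcal C$ of $Y$ acts on the $j$th Fourier row by a Schur complement $F_j$ of $f(\omega_j)$. By (2.1), $cI\preceq F_j\preceq\kappa I$, and $F(\omega_j)-F_j$ has rank at most one and norm at most $\kappa$. Consequently

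$$\|\mathcal Be\|_F\le\kappa\|e\|/\sqrt\lambda\qquad\text{for all }e\in\mathbb R^n.\tag{4.3}$$

Define $y=x/(dn)^{1/4}$, $\Omega=\mathcal M(yy^\top)$, $D_\zeta=[1/\zeta+\mathcal K\zeta]$ and $D=D_\eta=D_z$. Put

$$J=\frac{\mathcal M(G-\mathbb EYY^\top)}{\sqrt{dn}},\qquad J_0=\frac{\mathcal M(YY^\top-\mathbb EYY^\top)}{\sqrt{dn}}.$$

For continuous $\varphi$ we have

$$y^\top[\varphi]y=\int\varphi\eta+o_P(1),\qquad\Omega[\varphi]y=[\mathcal K(\varphi\eta)]y+o_P(1).\tag{4.4}$$

The first relation holds because the quadratic form has variance $O(1/n)$. The second follows from it and from $\Omega=\sum\sigma_{ab}(S^ay)(S^by)^\top$.

The next lemma approximates the Gram matrix in operator norm. Its last part uses a martingale embedding, as in Eldan et al. (2020).

**Lemma 4.7.** *Let $\mathcal TH=\mathcal C(HY)Y^\top$.*

*(i) $\|\mathcal T-d\mathcal M^{-1}\|=o_*(d)$, for operators on $n\times n$ matrices with the Frobenius norm.*

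*(ii) $\|J_0\|=O_*(1)$ and $\|J-\Omega-J_0\|=o_*(1)$.*

*(iii) $\widetilde G$ is within $o_P(1)$, in operator norm, of the leading $T_1\times T_1$ block of $\mathcal M^{-1}J$.*

*(iv) On an enlarged probability space, $\|J_0-W\|=o_P(1)$. Here $W$ is a centered symmetric Gaussian matrix, independent of $y$, with $\operatorname{Var}\langle H,W\rangle=\frac2n\langle H,\mathcal MH\rangle$ for symmetric $H$.*

*Proof.* (i) Let $\xi_l^\top$ be the rows of $\Phi Y$. Then
$$\widehat{\mathcal TH}_{jm}=\sum_l\widehat H_{jl}\,\xi_m^*F_j\xi_l .$$
For each $j$, the matrix $(\xi_m^*F_j\xi_l)_{l,m}$ has a diagonal mean with entries $\operatorname{tr}(F_jF_l)=d\,k(\omega_j,\omega_l)+o(d)$. By (4.2) and a union bound, the largest deviation of these $n$ matrices from their means is $O_*(\sqrt{dn})$. Apply this to each row of $\widehat H$.

(ii) The first claim follows from (4.2). By (4.3), $\|\mathcal Bx\|_F=O_*(\sqrt n)$. Conditioning on $x$ gives $\|(\mathcal Bx)Y^\top\|_F=O_*(n)$. Thus
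$$\|NN^\top-YY^\top\|_F=O_*(n)=o_*(\sqrt{dn}),$$
which gives the second claim.

(iii) By the last display, we may replace $\mathbb EYY^\top$ by $\mathbb ENN^\top$. In the leading block, the entries of this mean with $|t-t'|>L$ are $O(d\rho^L)$, which is negligible. All entries of $G-\mathbb ENN^\top$ are simultaneously $O_P(\sqrt d\log n)$. Its band $|t-t'|\le L$ therefore has norm $O_P(L\sqrt d\log n)=o_P(\sqrt{dn})$.

(iv) Let $Y(t)$, $0\le t\le1$, be a Brownian motion with covariance $\mathcal C$, independent of $x$, with $Y(1)=Y$. Then $M(t)=Y(t)Y(t)^\top-t\,\mathbb EYY^\top$ is a martingale in the space of symmetric matrices. Its covariation is $4\mathcal Q_t\,dt$, where
$$\langle H,\mathcal Q_tH\rangle=\langle HY(t),\mathcal C(HY(t))\rangle.$$
For $t>0$ this operator is almost surely positive definite. So $dM=2\mathcal Q_t^{1/2}d\beta$ for a standard Brownian motion $\beta$ in that space.

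Put $\bar{\mathcal Q}=d\mathcal M^{-1}$ and $W_0=\int_0^12(t\bar{\mathcal Q})^{1/2}d\beta$. This matrix is Gaussian with covariance $2\bar{\mathcal Q}$. Recall that $\|B_1^{1/2}-B_2^{1/2}\|^2\le\|B_1-B_2\|$ for positive operators. Hence, for every unit vector $v$, the stochastic integral $v^\top(M(1)-W_0)v$ has quadratic variation at most
$$\Theta=4\int_0^1\|\mathcal Q_t-t\bar{\mathcal Q}\|\,dt.$$
By (i) and Brownian scaling, $\mathbb E\Theta=o(d)$. The exponential martingale inequality and a net of $9^n$ vectors give, for every $\varepsilon>0$,
$$\mathbb P\big(\|M(1)-W_0\|>C\sqrt{\varepsilon dn}\big)\le\mathbb P(\Theta>\varepsilon d)+2e^{-n}.$$
Take $W=\mathcal MW_0/\sqrt{dn}$. □

We next use Corollary 2.3 of Bandeira et al. (2024), together with Lehner's formula, their equation (1.6). Let $W$ be a centered self-adjoint Gaussian $n\times n$ matrix with $\|\mathbb EW^2\|=O(1)$ and $\|\mathrm{Cov}(W)\|=O(1/n)$. Their result gives, uniformly over deterministic self-adjoint $M$,

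$$\lambda_{\max}(M+W)=\inf_{Z\succ0}\lambda_{\max}(M+Z^{-1}+\mathbb EWZW)+o_P(1).\tag{4.5}$$

Our $W$ meets these conditions. Let $\mathcal K_n$ be the matrix with entries $1/\{nk(\omega_j,\omega_l)\}$. In the Fourier basis,

$$(\widehat{\mathbb EWZW})_{jl}=\mathbf 1\{j=l\}\sum_m(\mathcal K_n)_{jm}\widehat Z_{mm}+(\mathcal K_n)_{j,-l}\widehat Z_{-l,-j}.\tag{4.6}$$

The second term is a matrix of norm $O(\|Z\|/\sqrt n)$.

**Lemma 4.8.** *Let $\zeta$ be positive, even and continuous, with $\Lambda(\zeta^2)<1$. Put $\dot\zeta=\sum_{j\ge0}(\zeta^2\mathcal K)^j\zeta^2$. Then $D_\zeta-W\succeq cI$ with probability tending to one. Its inverse $R$ satisfies, uniformly over deterministic unit vectors $a,b$,*
$$a^\top Rb=a^\top[\zeta]b+o_P(1),\qquad a^\top R^2b=a^\top[\dot\zeta]b+o_P(1).$$

*Proof.* We have $\dot\zeta/\zeta^2-\mathcal K\dot\zeta=1$, so

$$D_{\zeta+t\dot\zeta}=D_\zeta-tI+O(t^2).\tag{4.7}$$

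The choice $Z=[\zeta+t\dot\zeta]$ in (4.5), with a small fixed $t>0$, proves the first claim.

Fix $\delta\in(0,1)$ and let $\theta=(1-\delta)/a^\top[\zeta]a$. The matrix $Z=([1/\zeta]-\theta aa^\top)^{-1}$ is a bounded rank one perturbation of $[\zeta]$. By (4.6), $\mathbb EWZW=[\mathcal K\zeta]+o(1)$. So (4.5) gives $\theta aa^\top\preceq D_\zeta-W+o_P(1)I$. Hence $\theta a^\top Ra\le1+o_P(1)$.

Now let $\theta=(1+\delta)/a^\top[\zeta]a$. We claim that for some fixed $\varepsilon>0$ and all large $n$, no $Z\succ0$ satisfies
$$Z^{-1}+\theta aa^\top+\mathbb EWZW\preceq D_\zeta+\varepsilon I.$$
Suppose one does. Replacing $Z$ by $(Z^{-1}+\varepsilon I)^{-1}$ costs another $\varepsilon$ and ensures $\|Z\|\le1/\varepsilon$. Put $g_j=\zeta(\omega_j)-\widehat Z_{jj}$. By (4.6), for large $n$,

$$Z^{-1}+\theta aa^\top\preceq[1/\zeta+\mathcal K_ng+3\varepsilon].\tag{4.8}$$

We have $(\widehat Z^{-1})_{jj}\ge1/\widehat Z_{jj}\ge1/\zeta(\omega_j)+g_j/\zeta(\omega_j)^2$. The diagonal of (4.8) therefore gives $g/\zeta^2-\mathcal K_ng\le3\varepsilon$. Also $\dot\zeta/\zeta^2-\mathcal K_n\dot\zeta\ge1/2$ for large $n$. Evaluating both inequalities at an index that maximizes $g/\dot\zeta$ shows that $g\le6\varepsilon\dot\zeta$. Then (4.8) yields $\theta aa^\top\preceq(1+C\varepsilon)[1/\zeta]$, that is, $\delta\le C\varepsilon$. This is false for small $\varepsilon$, which proves the claim.

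By (4.5), $\lambda_{\max}(\theta aa^\top+W-D_\zeta)>0$ with probability tending to one, and then $\theta a^\top Ra>1$. Letting $\delta\to0$ and polarizing proves the formula for $R$.

Finally, apply that formula to $\zeta-t\dot\zeta$. By (4.7), the corresponding inverse is $R-tR^2+O(t^2)$. Letting $t\to0$ after $n\to\infty$ proves the formula for $R^2$. □

**Lemma 4.9.** *There is $c>0$ for which the following hold with probability tending to one. If $\Lambda<1$, then $D-J\succeq cI$. If $\Lambda>1$, then $D-J$ has at most one eigenvalue below $c$.*

*In the second case there is a random vector $v_0$, with shift invariant law, such that*
$$(D-J)v_0=o_P(1),\qquad\langle v_0,y\rangle=\int p+o_P(1),\qquad\|v_0\|^2=\int p+o_P(1).$$
*Moreover $\langle v_0^{\rm rev},y\rangle=o_P(1)$, where reversal is the map $t\mapsto T_1+1-t$ modulo $n$.*

*Proof.* By Lemma 4.7 we may replace $J$ by $\Omega+W$. Apply Lemma 4.8 with $\zeta=z$, conditionally on $y$. We have
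$$D-\Omega-W=R^{-1/2}(I-R^{1/2}\Omega R^{1/2})R^{-1/2}.$$
Here $R^{1/2}\Omega R^{1/2}=\sum\sigma_{ab}g_ag_b^\top$ with $g_a=R^{1/2}S^ay$. By Lemma 4.8 and (4.4), the inner products of the $g_a$ converge to those of the functions $\sqrt{z\eta}\,e^{ia\omega}$.

The nonzero eigenvalues of a finite truncation of this sum depend only on its coefficients and these inner products. Since $\sigma$ is summable, the leading eigenvalues converge to those of $\sqrt{z\eta}\,\mathcal K\sqrt{z\eta}$. By (2.3), the largest of these is $\min(\Lambda,1)$, and it is simple. This proves the eigenvalue claims.

For $\Lambda>1$, put $b=[\mathcal Kp]y$ and $v_0=Rb$. Lemma 4.8, (4.4) and (2.3) give
$$\Omega v_0=[\mathcal K(z\eta\mathcal Kp)]y+o_P(1)=b+o_P(1).$$
Hence $(D-J)v_0=o_P(1)$. In the same way, $\langle v_0,y\rangle\to\int z\eta\mathcal Kp=\int p$. Since $p^2/\eta=p-z^2\mathcal Kp$,
$$\|v_0\|^2\to\int\dot z\,\eta(\mathcal Kp)^2=\int\frac{\dot z}{z^2}\,\frac{p^2}\eta=\int p\Big(\frac{\dot z}{z^2}-\mathcal K\dot z\Big)=\int p.$$

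Finally, $\langle v_0^{\rm rev},y\rangle=\langle[z\mathcal Kp]y,y^{\rm rev}\rangle+o_P(1)$. Reversal maps frequency $j$ to $-j$. So this quadratic form has mean and variance $O(1/n)$. □

The next lemma is the key to the lower bound. It says that the Gram matrix carries almost no information about $y$ outside the approximate kernel of $D-J$.

**Lemma 4.10.** *Uniformly over measurable functions $v(G)$ and $w(G)$ with values in the unit ball,*
$$\mathbb E\big[\langle v,y\rangle\,\langle w,(D-J)y\rangle\big]=o(1).$$

*Proof.* We construct a vector field on the space of $(x,Y)$ that moves $x$ and leaves $G$ unchanged.

*Step 1: the field.* Fix a coordinate $t$, and let $e$ be $\sqrt\lambda$ times the $t$th basis vector. Define
$$\Delta=ex^\top+xe^\top,\qquad H=-\frac{\mathcal M\Delta}{2d},\qquad V_0=\mathcal C(HY),\qquad N^+=(NN^\top)^{-1}N,$$
$$\Xi=\Delta+(\mathcal Be+V_0)N^\top+N(\mathcal Be+V_0)^\top,\qquad V_1=-\tfrac12\Xi N^+.$$
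Along the field $(e,V_0+V_1)$, the matrix $N$ has derivative $\mathcal Be+V_0+V_1$. Thus $G$ has derivative $\Xi-\Xi=0$.

*Step 2: the correction $V_1$ is small.* Since $\mathcal C\succeq cI$, we can write $N=N'+\sqrt c\,Z$, with $Z$ standard Gaussian and independent of $N'$. Projecting the rows onto a subspace of the kernel of $N'$ shows that $NN^\top$ dominates $c$ times a Wishart matrix with $m=d-1-n$ degrees of freedom. The pseudoinverse of a standard Gaussian $n\times m$ matrix has norm above $3\tau\sqrt m/(m-n+1)$ with probability at most $\tau^{-(m-n+1)}$ (Halko et al., 2011, Proposition A.3). Hence $\|N^+\|=O_*(d^{-1/2})$.

Next, $\|H\|_F=O_*(\lambda\sqrt n/d)=O_*(d^{-1/2})$ and $\|Y\|+\|N\|=O_*(\sqrt d)$. Therefore $\|V_0\|_F+\|\mathcal Be\|_F=O_*(1)$. The matrix $\Xi$ is the sum of
$$(\mathcal T-d\mathcal M^{-1})H+V_0(\mathcal Bx)^\top+(\mathcal Be)Y^\top+(\mathcal Be)(\mathcal Bx)^\top$$
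and its transpose. In Frobenius norm, the first term is $o_*(\sqrt d)$ by Lemma 4.7(i), and the others are $O_*(\sqrt n)$. Thus $\|\Xi\|_F=o_*(\sqrt d)$ and $\|V_1\|_F=o_*(1)$.

We also need the derivative of $V_1$ with respect to $Y$. In a direction $E$, the derivative of $\Xi$ is $\mathcal C(HE)N^\top+(\mathcal Be+V_0)E^\top$ plus its transpose. As a linear map of $E$, this has squared Hilbert–Schmidt norm at most
$$C\|H\|_F^2\|N\|_F^2+Cn\|\mathcal Be+V_0\|_F^2=O_*(n).$$
For the first term, we used that Fourier row $j$ contributes $\|(\Phi H)_{j\cdot}\|^2\|NF_j\|_F^2$. The derivative of $N^+$ is
$$(NN^\top)^{-1}E(I-N^\top N^+)-N^+E^\top N^+.$$
Consequently
$$\|\nabla_YV_1\|_{\rm HS}^2\le O_*(n)\|N^+\|^2+Cd\,\|\Xi\|_F^2\|N^+\|^4=o_*(1).$$

Let $\delta(V)=\langle V,\mathcal C^{-1}Y\rangle-\operatorname{div}_YV$ be the Gaussian divergence. It satisfies $\mathbb E\delta(V)^2\le C\,\mathbb E(\|V\|_F^2+\|\nabla_YV\|_{\rm HS}^2)$ (Nualart, 2006, Proposition 1.3.1). So $\mathbb E\delta(V_1)^2=o(1)$, uniformly in $t$.

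*Step 3: integration by parts.* Direct calculation gives
$$\delta(V_0)=\langle H,YY^\top-\mathbb EYY^\top\rangle=-\sqrt{n/d}\;e^\top J_0x.$$
The divergence of the whole field is $\delta_t=e^\top[1/(\lambda h)]x+\delta(V_0)+\delta(V_1)$. Since the field preserves $G$,

$$\mathbb E[\varphi(G)\,x_{t'}\,\delta_t]=\sqrt\lambda\,\mathbf 1\{t=t'\}\,\mathbb E\varphi(G)\tag{4.9}$$

for smooth compactly supported $\varphi$. The singularity of $N^+$ is handled by a smooth cutoff, which the moment bounds above allow us to remove. Both sides of (4.9) integrate $\varphi$ against finite signed measures. Hence (4.9) holds for all bounded measurable $\varphi$.

Put $a_n=\sqrt\lambda\,n^{3/4}d^{-1/4}\asymp\sqrt n$ and $\chi=(\delta_t)_{t\le n}/a_n$. Summing (4.9) over coordinates gives
$$\mathbb E[\langle v,y\rangle\langle w,\chi\rangle]=n^{-1}\mathbb E\langle v,w\rangle.$$
By Step 2 and (A3), $\chi=([1/\eta]-J_0)y+o(1)$ in $L^2$. By (4.4), $\Omega y=[\mathcal K\eta]y+o(1)$ in probability, and also in $L^2$ because both sides have bounded moments. Lemma 4.7(ii) now gives $\chi=(D-J)y+o(1)$ in $L^2$. The Cauchy–Schwarz inequality completes the proof. □

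*Proof of Theorem 4.1.* Lemma 4.6 lets us pass between the original and circular models. For unit $v\in\mathbb R^T$, padded with zeros, we have $\cos^2\angle(v,x)=\langle v,y\rangle^2/\mu+o_P(1)$.

*Part (ii).* Suppose first that $\Lambda\ne1$. Let $\Pi$ be the spectral projection of $D-J$ onto $[c,\infty)$, which is a function of $G$. Apply Lemma 4.10 to $\Pi v$ and $c(D-J)^{-1}\Pi v$, with the inverse taken on the range of $\Pi$. This gives $\mathbb E\langle\Pi v,y\rangle^2\to0$.

By Lemma 4.9, with probability tending to one, $I-\Pi$ vanishes if $\Lambda<1$, and projects onto a vector $v_0/\|v_0\|+o_P(1)$ if $\Lambda>1$. In both cases $\langle v,y\rangle^2\le\int p+o_P(1)$, as required.

If $\Lambda=1$, extend the trajectory to length $\lceil(1+\varepsilon)T\rceil$. This multiplies $\eta$ by $\sqrt{1+\varepsilon}$. The case just proved bounds the squared cosine by $(1+\varepsilon)\vartheta_\varepsilon+o_P(1)$, where $p_\varepsilon$ and $\vartheta_\varepsilon$ belong to the longer trajectory. As $\varepsilon\downarrow0$, the functions $p_\varepsilon$ decrease to a solution of (2.2), which must be zero. So $\vartheta_\varepsilon\to0$.

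*Part (iii).* Let $O$ be Haar distributed. The data $\mathbf XO^\top$ follow the rotated model and have the same scores. Given $\mathbf X$, their law depends only on $G$. So $v(\mathbf XO^\top)$ is a randomized function of $G$. The bound in (ii) is uniform over functions of $G$. It therefore holds on average over $O$, and hence for some $O$.

*Part (i).* By (ii), we may assume $\Lambda>1$ and prove only the lower bound.

In Step 2 of the estimator, take $\nu$ nearest to $\sigma$, and $\gamma$ nearest to the Fourier coefficients of $1/\eta+\mathcal K\eta$. Both sequences are summable, and the total rounding error is $O(1/q)$. By Lemma 4.7(iii), the matrix (3.1) is within $o_P(1)$ of a principal submatrix of $J-D$ that omits $o(n)$ indices. By shift invariance, $v_0$ has mass $o_P(1)$ on these indices. Lemma 4.9 and interlacing show that the resulting candidate is $v_*=\pm v_0/\|v_0\|+o_P(1)$. Hence

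$$\langle v_*,y\rangle^2-\langle v_*^{\rm rev},y\rangle^2=\int p+o_P(1).\tag{4.10}$$

It remains to analyze Step 3 of the estimator. By Lemma 4.6, we may treat the last $L$ observations as independent of the first $T_1$. For a candidate or reversed candidate $v$, put $a=\sum_{t\le T_1}v_tX_t$. By (2.1) and $\Sigma\succeq c_0I$, we have $f\preceq C\Sigma$. The Hanson–Wright inequality and a union bound give, simultaneously for all these $v$,
$$\|G_0v\|^2/L=(1+o_P(1))\,a^\top\Sigma a .$$

In the original coordinates, restricted to the first $T_1$ observations,
$$a^\top\Sigma a=\lambda\langle x,v\rangle^2+v^\top N\Sigma N^\top v=O_P(d).$$
By (4.2) with $M=P\Sigma P$, the matrix $N\Sigma N^\top$ is within $o_P(d)$ of its mean. That mean is a symmetric Toeplitz matrix, so its quadratic form takes the same value at $v$ and $v^{\rm rev}$. Uniformly over candidates,
$$\frac{\|G_0v\|^2-\|G_0v^{\rm rev}\|^2}{Ld}=\mu\big(\langle v,y\rangle^2-\langle v^{\rm rev},y\rangle^2\big)+o_P(1).$$
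With (4.10), this gives $\langle\widehat v,y\rangle^2\ge\int p-o_P(1)$. □

We return to the original model. The next lemma turns any nontrivial estimate of the scores into an accurate estimate of $u$.

**Lemma 4.11.** *Assume (L) and $\|u\|_0\le s$, and let $\alpha\in(0,1]$. There are $c,C$, depending only on $\kappa$ and $\alpha$, with the following property. If $\lambda\ge C$ and $\lambda T\ge C\ell$, then with probability at least $1-Ce^{-\ell}-Ce^{-cT}$, the bound (4.1) holds for $\widehat u(v)$ simultaneously for all unit $v$ with $|\cos\angle(v,x)|\ge\alpha$.*

*Proof.* Let $b=\sup\|Nw\|$ and $\beta=\sup|x^\top Nw|$, with both suprema over $2s$-sparse unit vectors. With the stated probability,
$$\lambda T/2\le\|x\|^2\le2\lambda T,\qquad b\le C\sqrt{T+\ell},\qquad\beta\le C\sqrt{\lambda T\ell}.$$
The first two bounds follow from (L), Gaussian concentration and a net of $e^{C\ell}$ sparse vectors. For $\ell\le T$, the third follows from the Hanson–Wright inequality, because $\mathbb Ex^\top Nw=0$. For $\ell>T$, use $\beta\le b\|x\|$. By the hypotheses we may assume $b\le\alpha\|x\|/8$ and $\beta\le\|x\|^2/8$.

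Since $u$ is $s$-sparse,
$$\alpha\|x\|\le|u^\top\mathbf X^\top v|\le w_0^\top\mathbf X^\top v\le\|x\|\,|u^\top w_0|+b.$$
Thus $|u^\top w_0|\ge\alpha/2$.

Write $c_j=|u^\top w_j|$ and $s_j=(1-c_j^2)^{1/2}$, and suppose $c_j\ge\alpha/2$. We have
$$\mathbf X^\top\mathbf Xw_j=(x^\top\mathbf Xw_j)\,u+N^\top\mathbf Xw_j .$$
The coefficient of $u$ has magnitude at least $c_j\|x\|^2/2$. Since $Nu=0$, we have $\|Nw_j\|\le bs_j$. So any $2s$ coordinates of the second term have norm at most $c_j\beta+b^2s_j$. Hard thresholding at most doubles this error. Therefore
$$s_{j+1}\le\frac{4\beta}{\|x\|^2}+\frac{8b^2}{\alpha\|x\|^2}\,s_j.$$
In particular $s_{j+1}\le5/8$, so the induction continues. The contraction factor is at most $\min\{1/8,\,C(T+\ell)/(\lambda T)\}$. After $1+\lceil\log T\rceil$ steps we obtain (4.1). □

*Proof of Theorem 4.2.* Condition (L) holds by (2.1), and $\lambda\to\infty$. Combine Theorem 4.1(i) with Lemma 4.11 for $\alpha=\sqrt{\vartheta/2}$. □

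*Proof of Theorem 4.4.* Put $\xi_t=\Sigma^{-1/2}X_t$, $g=x/\sqrt\lambda$ and $B=\Sigma^{-1/2}A\Sigma^{1/2}$. The eigenvalues of both $I-BB^\top$ and $I-B^\top B$ are the $\psi_j$. Let $E=(I-B^\top B)^{1/2}$. With independent standard Gaussian innovations $\epsilon_t$, we can write the dynamics, and define vectors $o_t$, by
$$\begin{pmatrix}\xi_{t+1}\\o_t\end{pmatrix}=\begin{pmatrix}B&(I-BB^\top)^{1/2}\\E&-B^\top\end{pmatrix}\begin{pmatrix}\xi_t\\\epsilon_t\end{pmatrix}.$$
This block matrix, the Halmos dilation of $B$, is orthogonal. So the map $(\xi_1,\epsilon_1,\dots,\epsilon_{T-1})\mapsto(\xi_T,o_1,\dots,o_{T-1})$ is orthogonal, and the $o_t$ are also independent standard Gaussian vectors.

Let $g^+=(g_2,\dots,g_T)^\top$ and $g^-=(g_1,\dots,g_{T-1})^\top$. Since $G_{tt'}=\langle\xi_t,\xi_{t'}\rangle+(\lambda-1)g_tg_{t'}$, the differenced Gram matrix equals

$$(\lambda-1)(g^+g^{+\top}-g^-g^{-\top})+M,\qquad M_{tt'}=\langle\epsilon_t,\epsilon_{t'}\rangle-\langle o_t,o_{t'}\rangle.\tag{4.11}$$

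*The noise.* Fix a unit vector $a$. Write $\bar\xi=\sum_ta_t\xi_t$, and define $\bar\epsilon$ and $\bar o$ likewise. Both $\bar\epsilon$ and $\bar o$ are standard Gaussian. Let $U$ be an orthogonal polar factor of $B$. Then
$$a^\top Ma=\langle U^\top\bar\epsilon+\bar o,\;U^\top\bar\epsilon-\bar o\rangle,\qquad U^\top\bar\epsilon+\bar o=E\bar\xi+(U-B)^\top\bar\epsilon .$$
Both factors in the inner product have covariance at most $4I$. So does $E\bar\xi=\bar o+B^\top\bar\epsilon$.

Applying (L) to the coordinate vectors gives $\mathbb E\|\bar\xi\|^2\le\kappa(d+1)$. Splitting off the top $j$ eigenvectors of $E$, we obtain
$$\mathbb E\|E\bar\xi\|^2\le4j+\kappa(d+1)\psi_{j+1}\qquad\text{for every }j.$$
Also $\|U-B\|_F^2\le\sum_j\psi_j\le r$. Hence $\mathbb E\|U^\top\bar\epsilon+\bar o\|^2\le Cr$.

It follows that $a^\top Ma$ is a centered Gaussian quadratic form whose matrix has operator norm at most $4$ and squared Frobenius norm at most $Cr$. The Hanson–Wright inequality and a net give $\|M\|\le C(\sqrt{rT}+T)$ with probability at least $1-2e^{-T}$.

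*The signal.* Let $\varrho=\mathbb Eg_1g_2$, let $\varsigma\in\{\pm1\}$ be its sign, and put $m=\lceil4\kappa\rceil$. The triangle inequality and (L) give
$$m-\frac{m^2}2\sqrt{2(1-|\varrho|)}\le\Big\|\sum_{j=0}^{m-1}\varsigma^jg_{1+j}\Big\|_{L^2}\le\sqrt{\kappa m}\le\frac m2.$$
Hence $|\varrho|\le1-1/(2m^2)$. By concentration of $\|g^\pm\|^2$ and $\langle g^+,g^-\rangle$, the part of $g^+$ orthogonal to $g^-$ has squared norm at least $cT$, with probability at least $1-Ce^{-cT}$.

The largest eigenvalue of (4.11) is then at least $c(\lambda-1)T-\|M\|$. It is also at most $(\lambda-1)\langle\check v,g\rangle^2+\|M\|$. The condition on $\lambda$ gives $\langle\check v,g\rangle^2\ge cT/2$. Since $\|g\|^2\le2T$ with probability at least $1-2e^{-cT}$, Lemma 4.11 applies. □

## 5 Examples

In all three examples $\Sigma=\lambda uu^\top+P$ and $\Psi=\Sigma-A\Sigma A^\top$. Only the dynamics vary. We write $\pi_a(\omega)=(1-a^2)/|1-ae^{i\omega}|^2$.

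### 5.1 Separable Dynamics

Let $A=a\,uu^\top+bP$ with $|a|,|b|<1$. Then $\eta=\mu\pi_a$ and $k(\omega,\omega')=\pi_b(\omega)\pi_b(\omega')$, so
$$\Lambda=\mu^2\int(\pi_a/\pi_b)^2.$$
If $a=b$, then $\vartheta=(1-\mu^{-2})_+$, the value for independent data, whatever the size of $\|A\|$. If $a=2b$ is small, then $\Lambda=\mu^2\{1-2b^2+O(b^4)\}$. So dependence can also raise the threshold.

### 5.2 Damped Rotations

Let $A=\rho U$, where $Uu=0$ and $U$ cyclically permutes an unknown orthonormal basis of $u^\perp$. The scores are white noise, and $\operatorname{tr}F(\omega)/d\to1$. The average spectrum of the noise is thus flat. Nevertheless $k(\omega,\omega')=\pi_{\rho^2}(\omega-\omega')$, and

$$\Lambda=\mu^2\,\frac{1+\rho^4}{1-\rho^4},\qquad\vartheta=\Big(1-\frac{1-\rho^4}{\mu^2(1+\rho^4)}\Big)_+ .$$

Up to scaling and a multiple of the identity, the optimal filter is
$$(1+\rho^4)G_{tt'}-\rho^2\,(G_{t+1,t'+1}+G_{t-1,t'-1}).$$

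Ordinary PCA does not share this gain. Here $(G-dI)/\sqrt{dn}=yy^\top+\mathcal M^{-1}W+o_P(1)$. The proof of Lemma 4.8 applies with $k$ in place of $1/k$, and $\int k(\omega,\cdot)=1$. For $\mu>1$, take $\zeta=1/\mu$, so that $\dot\zeta=1/(\mu^2-1)$. As in Lemma 4.9, the leading eigenvector is asymptotically parallel to $Ry$. Its squared cosine with $y$ tends to $\zeta^2/\dot\zeta=1-\mu^{-2}$, which is less than $\vartheta$ for every $\rho>0$.

As $\rho\to1$, the optimal threshold for $\mu$ tends to zero, while the bound of Wang, Han and Liu (2013) diverges.

### 5.3 Weak Damping

Keep $A=\rho U$, now with $1-\rho^2=T/d$. Then $r\le T+1$. Suppose that $d\ge CT(T+\ell)$, and draw the basis of $u^\perp$ from the Haar measure. We check that (L) holds with an absolute constant, with high probability.

The covariance matrix of $Nw$ is the entrywise product of the correlation matrix $(\rho^{|t-t'|})$ and the Gram matrix of the vectors $U^tw$, $1\le t\le T$. Its norm is therefore at most $\sup_{\|a\|=1}\|\sum_ta_tU^tw\|^2$. The matrix $\sum_ta_tU^t$ has squared Frobenius norm $d-1$ and operator norm at most $\sqrt T$. For fixed $a$ and $w$, concentration on the sphere gives $\|\sum_ta_tU^tw\|\le2$ with probability at least $1-e^{-cd/T}$. A net of $e^{C(T+\ell)}$ pairs $(a,w)$ proves (L).

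Theorem 4.4 now applies with $\lambda$ a large absolute constant. One eigenvector of the differenced Gram matrix, followed by $O(\log T)$ thresholding steps, estimates $u$ to error $\varepsilon$ from $T=O(\varepsilon^{-2}s\log d)$ observations.
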